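# Succinct Strategies for Arenas of Every Size: Computing the Transitive Closure of Hereditary Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antichain algorithms describe the winning states of a monotonic game by extremal elements. On an infinite, well-quasi-ordered family of arenas, they terminate for safety objectives, but in general not for reachability objectives. We study arenas whose states are words and whose moves form a *hereditary* relation: moves preserve length, and remain moves when the same position is deleted from both words. Our main theorem is that the reflexive and transitive closure of every hereditary relation is computable. This extends the decidability of the sequential flow problem from unordered to ordered tokens.

We then consider games of this kind in which the subword order is an alternating simulation. Against a random opponent, we compute one finite antichain that describes a randomised, almost-surely winning reachability strategy for all sizes. Against an adversarial opponent, winning for all sizes is undecidable. Finally, we show that determinisability of a timed language is decidable when the language and its complement are given by timed automata whose runs reset clocks at a bounded number of fractional phases.

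## 1 Introduction

Games on graphs model a controller, Player $A$, that faces an environment, Player $B$. Their arenas are usually given implicitly, and often carry an order in which smaller states are better for $A$. Geeraerts, Goossens and Stainer [GGS14] formalise this by *turn-based alternating simulations* (tba-simulations). They show that a safety strategy then needs to be stored only on an antichain.

Their results concern one finite arena at a time, but their examples point to whole families. In their Nim game, they remark that one small strategy works for infinitely many numbers of balls. Their game for determinising timed automata depends on a number of clocks, and one would like to know whether *any* number suffices. We ask when such questions can be answered for all sizes by a finite computation.

Our running example is the Towers of Hanoi. List the discs from the smallest to the largest, and describe a state by the word of their pegs. A move is then a word of pairs (old peg, new peg). The moves form the language
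$$H=\bigcup_{\{p,q,r\}=\{1,2,3\}}\{(r,r)\}^*\,\{(p,q)\}^?\,\mathsf{Id}^*,$$
where $?$ means "at most one" and $\mathsf{Id}=\{(1,1),(2,2),(3,3)\}$. Removing a disc from a move leaves a move, possibly an idle one. We call such relations *hereditary*.

The states from which all discs can be brought to peg 3 are therefore closed under subwords. By Higman's lemma, they are described by a finite antichain of forbidden subwords. But the backward fixed-point computation never finds this antichain, since $n$ discs need $2^n-1$ moves. If peg 2 may hold only $c$ discs, the relation is still hereditary, and a tower can be moved from peg 1 to peg 3 only when $n\le c+1$. An algorithm has to tell these two situations apart.

This difficulty is well known. Safety leads to *decreasing* sequences of downward closed sets, which stabilise (see [ABO03] for monotonic games). Reachability leads to *increasing* sequences. Their limits have finite descriptions, but these need not be computable, as lossy counter machines show [May03].

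We prove that **the reflexive and transitive closure of a hereditary relation is always computable** (Theorem 2). The proof never waits for an increasing sequence to converge. It combines equations that have a unique solution (Section 4) with an induction on the number of letters that a position can carry (Section 5). The induction step rests on König's theorem on bipartite matchings.

The theorem yields succinct strategies for all sizes against a random opponent (Theorem 3). No such result holds against an adversarial opponent (Theorem 1). Section 6 gives applications to ordered populations and to timed automata.

The closest earlier result is due to Colcombet, Fijalkow and Ohlmann [CFO21]. Their *sequential flow problem* asks for the predecessors of a downward closed set under a hereditary relation that is invariant under permutations of the positions. They solve it with regular cost functions, and deduce that a random variant of the population control problem of [BDG+19] is decidable. Gimbert, Mascle and Totzke [GMT] give complexity bounds in the same unordered setting. There, states are vectors of counters, and rules that depend on the order of positions, such as $H$, cannot be expressed.

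Transitive closures of regular relations are the subject of regular model checking [BJNT00], and are not computable in general. Subword monotonicity has been used in that area to prove safety properties [ADBR07]. We know of no earlier algorithm for the closure of arbitrary hereditary relations.

Our results have three limits. We give no complexity bound. Our strategies are randomised. Finally, the timed application decides only a special case of *deterministic separability* [CLP20]. It does not settle that problem for all one-clock automata, a case raised in [LLPP26].

## 2 Preliminaries

*Subwords and antichains.* A *subword* of $u$ is obtained by deleting positions of $u$. By Higman's lemma [Hig52], every language has finitely many minimal words for this order. Hence a downward closed language is defined by a finite antichain of forbidden subwords, and is regular. Moreover, every decreasing sequence of downward closed languages stabilises.

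For a set $m$ of letters, $m^*$ is a *star atom* and $m^?=m\cup\{\varepsilon\}$ is a *point atom*. A *product* is a concatenation of atoms. From an automaton for a downward closed language, one can compute its antichain of forbidden subwords. One can also compute a decomposition of it into finitely many products in which each point atom has a single letter [ACBJ04].

*Hereditary relations.* Fix a finite set $C$ of control states and a finite alphabet $Q$. A *state* is a pair $(c,u)\in C\times Q^*$. A *step* is a pair of states whose words have the same length. We identify these two words with one word over $Q\times Q$.

A set of steps is *hereditary* if it is closed under deleting a position from this word. Hereditary relations are thus regular, and we represent them by automata.

We write $R;S$ for "first $R$, then $S$", and juxtaposition for concatenation. We write $R^{\le j}$ for the union of the compositions of at most $j$ copies of $R$, including the identity. The reflexive and transitive closure of $R$ is $\mathsf{Reach}(R)$, and $\mathsf{Id}=\{(q,q)\mid q\in Q\}$.

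Regular sets of steps are effectively closed under Boolean operations and composition. Union, intersection, composition and $\mathsf{Reach}$ preserve heredity.

*Word games.* A *word game* consists of:

- a partition of $C$ between $A$ and $B$;
- a hereditary set $E$ of edges, which alternate between $A$-states and $B$-states;
- disjoint sets of states $\mathsf{Bad}$ and $\mathsf{Goal}$.

Write $(c,u)\unrhd(c,u')$ when $u'$ is a subword of $u$. We require that $\mathsf{Goal}$ be downward closed, and that $\unrhd$ be a tba-simulation in the sense of [GGS14]. The latter means that $\mathsf{Bad}$ is upward closed and that, whenever $v_1\unrhd v_2$ and $v_1\notin\mathsf{Bad}$:

1. if $v_1$ belongs to $A$, each successor of $v_1$ is above a successor of $v_2$;
2. if $v_1$ belongs to $B$, each successor of $v_2$ is below a successor of $v_1$.

The first condition already follows from heredity.

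Player $A$ wins a play if it reaches $\mathsf{Goal}$ without first visiting $\mathsf{Bad}$. Since edges preserve length, a word game is a family of finite games, one for each size.

## 3 Strategies for all sizes

Player $A$ wins *surely* if he has a strategy that wins against every behaviour of $B$. He wins *almost surely* if he can win with probability 1 when $B$ picks each successor with a fixed positive probability.

**Problem (AllSizes).** Given a word game, a control state $c$ and a letter $q$, decide whether $A$ wins from $(c,q^n)$ for every $n$.

Monotonicity alone does not make this problem decidable. The following reduction adapts the budget technique used for lossy counter machines [May03].

**Theorem 1.** *AllSizes is undecidable for sure winning.*

*Proof.* Take a deterministic counter machine, started with all counters at zero. Assume that one counter $t$ is never decremented and is incremented on every cycle of the program. Halting remains undecidable under this assumption.

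The alphabet has one letter per counter, and letters $z$ (free), $\bullet$ (marked) and $\dagger$ (lost). The value of a counter is the number of occurrences of its letter. Instructions are control states of $A$, and the game starts at the first instruction with the word $z^n$. We let $\mathsf{Bad}=\emptyset$, and $\mathsf{Goal}$ is given by a special control state. The moves are as follows.

- At an increment of $x$, Player $A$ may turn at most one $z$ into $\bullet$. If there is no $z$, he may instead go to $\mathsf{Goal}$.
- At a test-and-decrement of $x$, he may turn at most one $x$ into $\bullet$. If there is no $x$, he may instead take the zero branch.
- After a marking move, even one that marks nothing, $B$ may *accept*. Then $\bullet$ becomes $x$ for an increment or $z$ for a decrement, and the program advances.
- Player $B$ may instead *reject*. Then $\bullet$ becomes $\dagger$, and the instruction is repeated.
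- At the halting instruction, all counter letters become $z$ and the program restarts.

We insert idle moves of $B$ where alternation requires them. All moves are hereditary. Those of $B$ apply total letter-to-letter maps, so $\unrhd$ is a tba-simulation.

Suppose that the machine halts. Choose $n$ larger than every sum of counter values in its run. Let $B$ accept exactly when a position is marked. The play then repeats this run faithfully, or stalls. A letter $z$ is always present at the start of an instruction, so $A$ never wins.

Suppose that the machine does not halt. Let $A$ mark a position whenever he can, and take his other move otherwise. Each rejection creates a $\dagger$, so there are at most $n$ rejections. After the last one, the play executes the program from some configuration. As $t\le n$, it reaches $\mathsf{Goal}$ or restarts. After a restart it follows the true run, which never halts, so it reaches $\mathsf{Goal}$. ∎

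Without the choices of $B$, on the other hand, the whole reachability relation can be computed. This is our main result.

**Theorem 2.** *Given a hereditary relation $R$, one can compute an automaton for $\mathsf{Reach}(R)$.*

## 4 Structured systems and guarded equations

*Systems and their ranks.* The induction needs states that have several words. A *format* consists of a finite control set and finitely many *lists*. Each list comes with a sequence $Z_1,\dots,Z_d$ of disjoint nonempty finite alphabets, its *zones*, where $d\ge1$. The list holds a word of $Z_1^*\cdots Z_d^*$.

Steps preserve the length of every list. Heredity refers to deleting a position of any list. Concatenating the lists over disjoint alphabets shows that the facts of Section 2 still hold. A *system* is a format together with a hereditary relation on it.

The *rank of a list* is $(\max_j|Z_j|,\,d)$, ordered lexicographically. The *rank of a system* is the multiset of the ranks of its lists. We use the multiset order: a multiset decreases when one element is replaced by finitely many smaller ones. This order is well-founded [DM79]. The number of control states plays no part in the rank.

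*Guarded equations.* Enumerating regular invariants is a familiar way to certify an upper bound on a reachability relation. To certify its exact value, we use equations with only one solution.

Give each step a *weight* in $\mathbb N$. Let $\Phi$ be a computable map from hereditary relations to regular relations on the same format. We call $\Phi$ *guarded* if, for all $j$, the steps of weight $j$ in $\Phi(Y)$ depend only on the steps of weight less than $j$ in $Y$.

**Lemma 1.** *If $\Phi$ is guarded and a hereditary relation $X$ satisfies $X=\Phi(X)$, then $X$ can be computed from $\Phi$.*

*Proof.* By induction on the weight, $\Phi$ has at most one fixed point. Enumerate the hereditary relations $Y$ through their finite sets of forbidden steps, and test $Y=\Phi(Y)$. The search stops, and it can stop only at $X$. ∎

A first application covers the Towers of Hanoi, where an idle larger disc can always be added to a move.

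**Lemma 2.** *Let $T$ be a hereditary relation on $Q^*$, without control states, such that $T\,\mathsf{Id}\subseteq T$. Then $\mathsf{Reach}(T)$ is computable. The same holds if $\mathsf{Id}\,T\subseteq T$.*

*Proof.* By symmetry we treat the first case. Let $X=\mathsf{Reach}(T)$. We claim that
$$X=(T\cup X\,\mathsf{Id})^{\le 2|Q|}.$$
An idle last position can be added to any run. Hence $X\,\mathsf{Id}\subseteq X$, which gives $\supseteq$.

For $\subseteq$, take a run on nonempty words. Jump from its first word to the last word of the run that ends with the same letter. Deleting the last position shows that this jump belongs to $X\,\mathsf{Id}$. If the run is not finished, take its next step and repeat. Different jumps concern different last letters, so there are at most $|Q|$ jumps.

The equation is guarded when the weight is the length, and Lemma 1 applies. ∎

*Full and thin relations.* Let $|Q|=n\ge2$. A relation $m\subseteq Q\times Q$ is *full* if it contains the graph of a permutation of $Q$. It is *thin* if it is a union of at most $n-1$ rectangles $U\times V$. A relation may be both. We use three facts.

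- A singleton is thin.
- The composition of a thin relation with any relation, on either side, is thin.
- A relation that is not full is thin.

For the last fact, view $m$ as a bipartite graph without a perfect matching. By König's theorem it has a vertex cover of size at most $n-1$. The edges at each vertex of the cover form a rectangle.

Suppose that every list has one zone, of size at least 2. A *box* is the set of steps given by a source control state, a target control state and one product for each list. Every hereditary relation is effectively a finite union of boxes whose point atoms are singletons.

A box is *thin* if, in some list, all its atoms are thin. It is *full* if it has a full star atom in every list. By the facts above, each box of the decomposition is full or thin.

## 5 Computation of closures and of succinct strategies

The algorithm is recursive on the rank. In Lemmas 3 to 6, we fix a format and assume that $\mathsf{Reach}$ is computable for all systems of smaller rank.

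*Removing zones.* The boundary between two zones can move during a run. We control it by a guarded equation on how far it may go.

**Lemma 3.** *If some list has at least two zones, then $\mathsf{Reach}(R)$ is computable for every hereditary $R$.*

*Proof.* Let this list have zones $Z_1,\dots,Z_d$. Replace it by a *left* list with the same zones and a *right* list with zones $Z_2,\dots,Z_d$. Let $R'$ consist of the steps that belong to $R$ once these two lists are concatenated. Then $X=\mathsf{Reach}(R')$ is hereditary, and its steps with an empty right list give $\mathsf{Reach}(R)$.

The weight of a step is the length of its left list. Let $X_0$ be the part of $X$ of weight 0. It is the closure of a system in which the original list has lost a zone, so it is computable.

For positive weights, call the last position of the left list the *pivot*. Let $F$ be the set of states whose pivot carries a letter of $Z_1$. Given a hereditary $Y$, let $Y^-$ consist of the steps that belong to $Y$ once the pivot is moved to the front of the right list. On steps of positive weight, put
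$$K=(R'\cup Y^-)^{\le3},\qquad K_F=K\cap(F\times F).$$
Taking $\mathsf{Reach}(K_F)$ within $F$, define
$$\Phi(Y)=X_0\;\cup\;K\;\cup\;\big(K;\mathsf{Reach}(K_F);K\big).$$
At weight $j\geq 1$, this uses $Y$ only at weight $j-1$. So $\Phi$ is guarded.

To see that $\Phi$ is computable, note that $K_F$ is closed under deleting any position other than the pivot. In a state of $F$, the whole left list lies in $Z_1^*$. Store the letter of the pivot in the control state. Then $K_F$ becomes a system in which the original list is replaced by a list with the single zone $Z_1$ and a list with $d-1$ zones. Its rank is smaller.

It remains to check that $X=\Phi(X)$. Since $X^-\subseteq X$, we have $\Phi(X)\subseteq X$. Conversely, cut a run of positive weight at its visits to $F$. Each stretch outside $F$ is a single step of $X^-$. Hence each piece of the run belongs to $K$, and the pieces between two visits belong to $K_F$. Lemma 1 concludes the proof. ∎

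*Adding a thin box.* In the next three lemmas, every list has one zone, of size at least 2. A thin box sends one list through a smaller alphabet, and we cut runs at those moments. This is in the spirit of the inductions on states and generators in Krohn–Rhodes theory.

**Lemma 4.** *Given $\mathsf{Reach}(R)$ for a hereditary $R$, and a thin box $\beta$, one can compute $\mathsf{Reach}(R\cup\beta)$.*

*Proof.* Choose a list, with an alphabet of size $n$, in which the relations $m_1,\dots,m_e$ of the atoms of $\beta$ are all thin. We may assume $e\ge1$, by adding the atom $\emptyset^*$. Write
$$m_j=\bigcup_{h=1}^{n-1}U_{j,h}\times V_{j,h}.$$
Consider the intermediate format in which this list has the zones $\{j\}\times\{1,\dots,n-1\}$, for $j=1,\dots,e$. Its rank is smaller.

We split $\beta$ into two hereditary relations.

- The relation $\alpha$ replaces each letter $p$ of the chosen list by some $(j,h)$ with $p\in U_{j,h}$. It respects the order of the zones, and uses zone $j$ at most once if atom $j$ is a point atom. It changes nothing else.
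- The relation $\gamma$ replaces each $(j,h)$ by a letter of $V_{j,h}$. It acts as $\beta$ on the control state and on the other lists.

Then $\beta=\alpha;\gamma$. With $X=\mathsf{Reach}(R)$, we obtain
$$\mathsf{Reach}(R\cup\beta)=X\;\cup\;\big(X;\alpha;\mathsf{Reach}(\gamma;X;\alpha);\gamma;X\big).$$
The closure on the right is taken in the intermediate format, so it is computable. ∎

*Full boxes.* We first treat one list, with alphabet $Q$ and without control states.

**Lemma 5.** *Let $T$ be a finite union of products over $Q\times Q$ whose point atoms are singletons. Assume that each product has a full star atom, and that the first one contains $\mathsf{Id}$. Then $\mathsf{Reach}(T)$ is computable.*

*Proof.* We replace $T$ by simpler moves, and then separate the runs in which the two ends of the word do not interact from those in which they do.

**Simpler moves.** Write each product as $PWS$, where $W$ extends from the first full star atom to the last one. All atoms of $P$ and $S$ are thin. The *prefix moves* $P\,\mathsf{Id}^*$ and the *suffix moves* $\mathsf{Id}^*S$ belong to $T$.

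Let $(p,q)$ occur in an atom of $W$. We claim that the *local moves* $\mathsf{Id}^*\{(p,q)\}^?\,\mathsf{Id}^*$ belong to $\mathsf{Reach}(T)$. Choose a permutation $\pi$ in the last atom of $W$, taking the identity if $W$ has only one atom. Fix a position $j$.

The map $f$ that fixes the positions up to $j$ and applies $\pi$ after $j$ is contained in $T$. It permutes the finitely many words of the given length, so $f^{-1}$ is a power of $f$. Moreover, $T$ contains the steps that fix the positions before $j$, apply $(p,q)$ at $j$, and apply $\pi$ after $j$. Following such a step by $f^{-1}$ gives the local move.

Every step of $PWS$ is a composition of a prefix move, local moves and a suffix move. These three kinds of moves therefore generate $\mathsf{Reach}(T)$.

**Runs without overlap.** Let $L$ be the closure of the prefix and local moves, and $L'$ that of the suffix and local moves. Both are computable by Lemma 2. Their concatenation $N=LL'$ is hereditary and is contained in $\mathsf{Reach}(T)$.

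Consider a run of simple moves on words of length $k$. For each prefix or suffix move, fix a way of matching its product. Its *extent* is the number of positions matched by $P$ or $S$. A prefix move and a suffix move *overlap* if their extents sum to at least $k$.

If a run has no overlapping pair, the word can be cut so that all prefix moves act to the left of the cut and all suffix moves to its right. Such a run belongs to $N$.

Split an arbitrary run greedily into shortest factors that contain an overlapping pair, followed by a remainder that contains none. Each of these factors belongs to $N;s;N;t$, where $s$ and $t$ are overlapping moves.

**Overlaps are thin.** We construct a finite union $D$ of products with only thin atoms, such that $D\subseteq\mathsf{Reach}(T)$ and $D$ contains all these factors.

Choose products $\Pi_1,\Pi_3$ from a decomposition of $N$. Let $\Pi_2,\Pi_4$ be some $P\,\mathsf{Id}^*$ and some $\mathsf{Id}^*S$, in either order. In a step of $\Pi_1;\Pi_2;\Pi_3;\Pi_4$, each position uses one atom of each product. This gives a quadruple of atom indices. Consider all sequences of distinct quadruples such that:

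- each coordinate is nondecreasing along the sequence;
- no point atom is used twice;
- every quadruple uses an atom of $P$ or an atom of $S$.

There are finitely many such sequences. For each of them, form the product whose atoms are the compositions of the four selected relations. An atom of this product is a point atom if one of its four components is, and a star atom otherwise.

By the first two conditions, this product is contained in $\Pi_1;\Pi_2;\Pi_3;\Pi_4$. By the third, all its atoms are thin. Let $D$ be the union of these products over all choices. The quadruples used by a factor above satisfy the third condition because $s$ and $t$ overlap. So the factor belongs to $D$.

Thus $\mathsf{Reach}(T)=\mathsf{Reach}(D);N$. We compute $\mathsf{Reach}(D)$ by starting from the empty relation and adding the products of $D$ one at a time with Lemma 4. Each recursive call concerns one list whose zones have size $|Q|-1$, and so has smaller rank. ∎

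**Lemma 6.** *If $R$ is a finite union of full boxes whose point atoms are singletons, then $\mathsf{Reach}(R)$ is computable.*

*Proof.* For each box and each list $i$, choose a permutation $\pi_i$ in the first full star atom. Extend the control state by one permutation $g_i$ per list, and store a letter $q$ of list $i$ as $g_i^{-1}(q)$. Let the box replace $g_i$ by $\pi_i\circ g_i$.

This change of coordinates preserves fullness and rank. Afterwards, every first full star atom contains $\mathsf{Id}$. The original closure is recovered by starting with all $g_i$ equal to the identity and decoding the final state.

Consider the graph on control states that has one edge per box. Each box can now change the control state while fixing all lists. It can also act on one list while fixing the others.

Fix a strongly connected component, and let $T_i$ be the union of the products for list $i$ in the boxes inside it. Within this component, $(c,u_1,\dots,u_r)$ reaches $(c',v_1,\dots,v_r)$ if and only if $(u_i,v_i)\in\mathsf{Reach}(T_i)$ for all $i$. Lemma 5 computes these relations.

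Let $X$ be the union of the closures of all components. If there are $h$ control states, a run changes component fewer than $h$ times. Hence $\mathsf{Reach}(R)=(X\cup R)^{\le2h}$. ∎

*Correctness.* We can now assemble the algorithm.

*Proof of Theorem 2.* We treat all systems, by well-founded recursion on the rank.

1. If there is no list, the system is a finite graph.
2. Otherwise, if some list has several zones, apply Lemma 3.
3. Otherwise, suppose that some list has a one-letter alphabet, so that only its length $\ell$ matters. Let $\ell_0$ bound its length in the minimal forbidden steps of $R$. The relation on the control state and the other lists is the same for all $\ell\ge\ell_0$. Remove the list, and compute the closures for $\ell=0,\dots,\ell_0$ recursively.
4. Otherwise, decompose $R$ into boxes. Compute the closure of the full ones by Lemma 6. The others are thin, and are added one at a time by Lemma 4.

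Each case makes finitely many recursive calls, all of smaller rank. ∎

*Obtaining succinct strategies.* We insert Theorem 2 into the usual fixed point for almost-sure reachability, as [CFO21] do with sequential flows.

**Theorem 3.** *In a word game, the almost-surely winning states form a downward closed set. The finite antichain $\mathsf{Lose}$ of minimal states outside this set is computable. From all these winning states, whatever their size, $A$ wins almost surely by choosing uniformly among the successors that are above no element of $\mathsf{Lose}$. In particular, AllSizes is decidable for almost-sure winning.*

*Proof.* Let $Y_0$ be the complement of $\mathsf{Bad}$. Obtain $Y_i'$ from $Y_i$ by removing the $B$-states outside $\mathsf{Goal}$ that have a successor outside $Y_i$. Let $Y_{i+1}$ consist of the states that have a path to $\mathsf{Goal}$ within $Y_i'$.

Suppose that $Y_i$ is downward closed. Then so is $Y_i'$, by the second simulation condition and because $\mathsf{Goal}$ is downward closed. Hence $E\cap(Y_i'\times Y_i')$ is hereditary. It follows that $Y_{i+1}$ is downward closed, and Theorem 2 computes it. The sequence decreases, so it stabilises on a computable set $Y$.

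An almost-surely winning strategy visits only almost-surely winning states before it reaches $\mathsf{Goal}$. By induction, all almost-surely winning states therefore belong to every $Y_i$.

Conversely, start in $Y$ and follow the stated strategy. The play stays in $Y$ until it reaches $\mathsf{Goal}$. It runs in a finite Markov chain in which every state has a path to $\mathsf{Goal}$. So it is won with probability 1. ∎

The same method handles infinite plays. Give each control state a priority. The *parity objective* asks that the play be infinite, that it avoid $\mathsf{Bad}$, and that the largest priority seen infinitely often be even.

**Corollary 1.** *In a word game, the set of states that are almost-surely winning for a parity objective on control states is computable.*

*Proof.* For even $p$, let $W_p$ be the greatest set of states outside $\mathsf{Bad}$, of priority at most $p$, with two properties. Its $B$-states have all their successors in $W_p$. Each of its states has a nonempty path within $W_p$ to priority $p$. The iteration of Theorem 3, with these two conditions, shows that $W_p$ is downward closed and computes it.

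Playing uniformly within $W_p$ wins almost surely. Conversely, the states visited infinitely often in a finite Markov decision process almost surely form an end component [BK08]. A winning end component with largest priority $p$ lies in $W_p$. It therefore suffices to apply Theorem 3 with $\mathsf{Goal}=\bigcup_pW_p$. ∎

## 6 Applications

*Control of ordered populations.* Consider $n$ copies of a finite Markov decision process, placed on a line. It has states $Q$ and actions $\Sigma$, and every action is enabled in every state. At each round, the controller chooses a word of length $n$ in a downward closed language $\Gamma\subseteq\Sigma^*$. Copy $i$ then performs the $i$-th action of this word.

The model of [CFO21] is the case $\Gamma=\bigcup_a a^*$, where all copies receive the same action. A language such as $a^*b^?c^*$ lets the controller address one copy and treat its two sides differently.

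**Corollary 2.** *Given such a process and such a language $\Gamma$, a state $q$, a set $F\subseteq Q$ and finitely many forbidden subwords, it is decidable whether, for every $n$, the controller can almost surely lead $q^n$ to $F^n$ while avoiding these subwords.*

*Proof.* Let $A$ write the chosen action next to each letter. Let $B$ replace each pair of a state and an action by one of its outcomes. Both relations are hereditary. A move of $B$ on a subword extends to the whole word, since every action has an outcome. Theorem 3 applies. ∎

*Determinisation of timed automata.* The game of [BSJK11], used in [GGS14], searches for a deterministic automaton with a prescribed number of clocks. Without such a bound, determinisability is undecidable already for one-clock automata [CLP22]. We give a setting in which the bound can be dispensed with.

Our timed automata [AD94] compare clocks with integer constants and have no silent transitions. They read finite words with nondecreasing timestamps. We write $M$ for the largest constant of the given automata.

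The *phase* of an instant is its fractional part. An automaton is *$b$-phased* if, on each run, time 0 and the instants of all resets have at most $b$ distinct phases. We take $b$ as part of the input. The number of clocks is unrestricted. So is the number of resets, since a reset under a guard $x=c$ creates no new phase.

For example, consider the language "some event occurred exactly one time unit before the last one". Both it and its complement are recognised with boundedly many resets, yet it is not deterministic [CLP20].

**Lemma 7.** *Let $\mathcal A$ be $b$-phased, let $x$ be a clock, and let $U$ be a set of pairs of a location and a region, in all of which $x\le M$. It is decidable whether the number of values of $x$ in the configurations of $U$ reached by one word is bounded over all words.*

*Proof.* Since $x\le M$, this number is unbounded exactly when, for every $k$, some word has $k$ runs ending in $U$ whose last resets of $x$ have distinct phases. List the phases of run $i$ as a tuple $\varphi^i\in[0,1)^b$, starting with that of the last reset of $x$.

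By Ramsey's theorem, we may require that $(0,\varphi^i,\varphi^j)$ have one and the same order type $\theta$ for all $i<j$, with $\varphi^i_1<\varphi^j_1$. There are finitely many types, so we treat each separately. We keep those that are realised by a sequence of three tuples. They are realised by sequences of every length, because transitivity involves at most three tuples.

We build a system with one position per run. The phases of a tuple, together with 0, divide $[0,1]$ into *cells*, which are points and open intervals. A letter records:

- the location of the run;
- the cell of the current phase;
- for each clock, the point at which it was last reset, and its integer part capped at $M+1$.

This determines the region of the run. There are two kinds of steps.

In an *event step*, all positions follow enabled edges with a common label. A position may reset clocks only when its current cell is a point. These steps are hereditary.

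In a *delay step*, position $i$ moves from cell $\kappa_i$ to cell $\kappa_i'$ and updates its integer parts. The point 1 is then renamed 0. The step is allowed if some $z\le z'$ satisfy $z\in\kappa_i$ and $z'\in\kappa'_i$ for all $i$. Cells are intervals, so this holds if and only if it holds for every set of at most two positions. The latter condition depends only on $\theta$ and on the letters at these positions. Delay steps are thus effectively hereditary.

Any $k$ runs of type $\theta$ on one word give a run of this system, after splitting delays at integer times. Conversely, take a run of the system on $k$ positions. Fix $k$ tuples of type $\theta$, and one representative in each cell of the common refinement of their cells. Dating the events by these representatives gives a timed word with $k$ corresponding runs.

Add a control bit that records whether the last step was an event step. Call a letter *final* if it lies in $U$ and records that $x$ was last reset at the first phase of the tuple. We must decide whether, for every $k$, the initial word of length $k$ reaches a word of final letters just after an event step. By Theorem 2, the set of such $k$ is effectively regular. ∎

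Call $\mathcal A$ *clock-bounded* if the number of distinct clock values at most $M$, in the configurations reached by one word, is bounded. Conditions of this kind make the timed subset construction finite [BBBB09].

**Theorem 4.**

1. *It is decidable whether a $b$-phased timed automaton is clock-bounded.*
2. *Given $b$-phased timed automata $\mathcal A$ and $\mathcal B$ with complementary languages, it is decidable whether $L(\mathcal A)$ is recognised by a deterministic timed automaton, with any number of clocks and any integer constants.*

*Proof.* The first claim follows by applying Lemma 7 to each clock. For the second, we adapt the method of least supports from [BKL14, CLP22].

**Supports.** After a word $w$, measure time from its last event, and let $L_w$ be the set of continuations accepted by $\mathcal A$. Write $L(c)$ for the language of a configuration $c$. The *offset* of a clock value $\nu$ is the fractional part of $-\nu$.

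A *distortion* is an increasing bijection $\pi$ of $\mathbb R$ with $\pi(0)=0$ and $\pi(s+1)=\pi(s)+1$. It acts on timestamps, and on clock values by $\nu\mapsto-\pi(-\nu)$. Then $L(\pi c)=\pi L(c)$.

A finite set $S\subset(0,1)$ *supports* $L_w$ if every distortion that fixes $S$ pointwise preserves $L_w$. One support is the set $O_w$ of nonzero offsets of clocks at most $M$ in the configurations of $\mathcal A$ and $\mathcal B$ reached by $w$.

Suppose that $S\cup\{d\}$ and $S\cup\{e\}$ are supports, with $d<e$ outside $S$, and let $\pi$ fix $S$. Then $\pi(d)<e$ or $\pi(e)>d$. In the first case, some distortion fixing $S\cup\{e\}$ sends $\pi(d)$ back to $d$. Its composition with $\pi$ fixes $S\cup\{d\}$, so $\pi$ preserves $L_w$. The second case is symmetric, and hence $S$ is a support. By induction, supports are closed under intersection. Let $S_w$ be the least one.

**Boundedness of $|S_w|$ is decidable.** Let $c$ and $c'$ be configurations of $\mathcal A$ and $\mathcal B$. Consider a clock of this pair with value at most $M$ and offset $d\ne0$. Call it *critical* if $L(\pi c)\cap L(c')\neq\emptyset$ for some distortion $\pi$ that fixes all other offsets of clocks at most $M$ in the pair.

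The region of $(\pi c,c')$ depends only on the region of $(c,c')$ and on the sign of $\pi(d)-d$. So criticality depends only on locations and regions. It can be computed in the region graph of $\mathcal A\times\mathcal B$.

We claim that $S_w$ is the set of offsets of critical clocks in the pairs reached by $w$. If $d\in S_w$, some distortion fixing $O_w\setminus\{d\}$ changes $L_w$. This distortion or its inverse sends a word of $L_w$ to the complement. The two accepting runs start in a pair that has a critical clock of offset $d$.

Conversely, let $d$ be the offset of a critical clock. Only the sign of $\pi(d)-d$ matters, so we can choose $\pi$ to fix $O_w\setminus\{d\}$. Since $\pi$ changes $L_w$, we get $d\in S_w$.

The product automaton is $2b$-phased. Lemma 7, applied to each clock and to the regions where it is critical, therefore decides whether $|S_w|$ is bounded.

**Boundedness characterises determinisability.** If a deterministic automaton with $k$ clocks recognises $L(\mathcal A)$, the nonzero offsets of its clocks support $L_w$. So $|S_w|\le k$.

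Conversely, suppose that $|S_w|\le k$ for all $w$. Count time 0 as an event. Let $\mu_w$ consist of 0 and, for each $d\in S_w$, the age of the latest event whose age has offset $d$. These values are at most $M$, since $S_w\subseteq O_w$.

Call two words equivalent if a distortion maps the pair $(\mu_w,L_w)$ of one to that of the other. This equivalence has finitely many classes. Indeed, there are finitely many $\mu_w$ up to distortion. Furthermore, $L_w$ is the union of the languages $L(c)\subseteq L_w$, where $c$ ranges over configurations of $\mathcal A$. For fixed $w$, this inclusion depends only on the location of $c$ and the joint region of $c$ and $\mu_w$.

The deterministic automaton keeps the class of $w$ in its location, and $\mu_w$ in $k+1$ clocks. The location also records which clock holds which value. It is accepting when $\varepsilon\in L_w$.

Extend $w$ to $w'$ by a delay $\delta$ and a letter $a$. The nonzero offsets of $\mu_w+\delta$ support $L_{w'}$, because a distortion fixing them becomes, after translation by $\delta$, one that fixes $S_w$ and $\delta$. Hence $\mu_{w'}$ consists of 0 and at most $k$ values from $\mu_w+\delta$, and one reset suffices. It remains to see that a guard can select the update.

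- If $\delta\le M$, the class of $w$ and the region of $\mu_w+\delta$, for the constant $2M$, determine $(\mu_w,L_w,\delta)$ up to distortion. Together with $a$, they determine the class of $w'$ and the values to keep. Since the region of $\mu_w$ is known, comparisons of clocks with integers identify the new region.
- If $\delta>M$, no value is kept. The language $L_{w'}$ depends only on $a$ and on the locations of the configurations $c$ with $L(c)\subseteq L_w$. These locations are determined by the class of $w$.

This defines a deterministic timed automaton for $L(\mathcal A)$. ∎

## References

[ABO03] P. A. Abdulla, A. Bouajjani, J. d'Orso. Deciding monotonic games. CSL 2003.

[ACBJ04] P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani, B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Formal Methods in System Design* 25, 2004.

[ADBR07] P. A. Abdulla, G. Delzanno, N. Ben Henda, A. Rezine. Regular model checking without transducers. TACAS 2007.

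[AD94] R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[BBBB09] C. Baier, N. Bertrand, P. Bouyer, T. Brihaye. When are timed automata determinizable? ICALP 2009.

[BK08] C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[BDG+19] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. Godbole. Controlling a population. *Logical Methods in Computer Science* 15(3), 2019.

[BSJK11] N. Bertrand, A. Stainer, T. Jéron, M. Krichen. A game approach to determinize timed automata. FoSSaCS 2011.

[BKL14] M. Bojańczyk, B. Klin, S. Lasota. Automata theory in nominal sets. *Logical Methods in Computer Science* 10(3), 2014.

[BJNT00] A. Bouajjani, B. Jonsson, M. Nilsson, T. Touili. Regular model checking. CAV 2000.

[CLP20] L. Clemente, S. Lasota, R. Piórkowski. Timed games and deterministic separability. ICALP 2020. arXiv:2004.12868.

[CLP22] L. Clemente, S. Lasota, R. Piórkowski. Determinisability of register and timed automata. *Logical Methods in Computer Science* 18(2), 2022. arXiv:2104.03690.

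[CFO21] T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. *Logical Methods in Computer Science* 17(4), 2021.

[DM79] N. Dershowitz, Z. Manna. Proving termination with multiset orderings. *Communications of the ACM* 22, 1979.

[GGS14] G. Geeraerts, J. Goossens, A. Stainer. Synthesising succinct strategies in safety games. arXiv:1404.6228, 2014.

[GMT] H. Gimbert, C. Mascle, P. Totzke. *Optimally controlling a random population* and *Optimal sequential flows*. Preprints, 2024–2025.

[Hig52] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society*, 1952.

[LLPP26] S. Lasota, M. Lehaut, J. Parreaux, R. Piórkowski. One-clock synthesis problems. STACS 2026. arXiv:2601.04902.

[May03] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.
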